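\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb,amsthm}
\usepackage{mathtools}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Integer}{\mathbb{Z}}
\newcommand{\Xf}{\mathbf{X}}
\newcommand{\Zf}{\mathbf{Z}}
\newcommand{\Gf}{\mathbf{G}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\Ghat}{\widehat{\Gamma}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Spurious Factors and the Limits of\\ Spectral Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor analysis of power spectra starts from the covariance of the spectra across a collection of signals.
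Given $n$ signals of side length $N$ in $d$ dimensions, And\'en and Singer estimate this covariance with error $O(n^{-1/2}+N^{-1/2})$.
We construct non-Gaussian sources that imitate a random factor so closely that exponentially many signals do not reveal the difference.
Together with two new procedures, these examples give sharp limits for their model, taken with i.i.d.\ innovations and uniform bounds on eighth moments and kernel decay.
With at least four sources and $n\le\exp(N^{d+1/2})$, the minimax error for the covariance at lags up to $N/8$ has order $n^{-1/2}+N^{-2d-1}$.
With a fixed number of sources, at least three, the weakest detectable factor has variance of order $N^{-4d-4}$ for large $N$ and all $n$ between $N^{10d+8}$ and $\exp(N^{4d+4})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A short signal says little about its own power spectrum, even when multitaper estimators are used \cite{thomson}.
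More can be learned from a large collection of related signals, such as the noise images of a cryo-electron microscopy dataset.
For this purpose, And\'en and Singer \cite{anden-singer} model each signal as an independent copy of
\begin{equation}
\label{eq:model}
\Xf[i]=\sum_{l=1}^r a_l\Zf_l[i] \quad i\in\Integer^d,
\end{equation}
where the coefficients $a_l$ are random and the sources $\Zf_l$ are linear fields, not necessarily Gaussian.
They estimate the covariance of the conditional power spectrum and read the factors off its leading eigenvectors.
For $n$ signals on a cube of side $N$, their guarantee is an entrywise error of $O(n^{-1/2}+N^{-1/2})$.

The second term is a bias that remains however many signals are collected.
Similar biases are familiar from panel data.
For $d=1$ and under mixing conditions, Okui and Yanagi \cite{okui-yanagi} estimate moments of individual autocovariances with bias $O(1/N)$ and remove its leading term by the split-panel jackknife \cite{dhaene-jochmans}.
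They leave tests of homogeneity for future work.
Minimax lower bounds are available for the spectrum of a single Gaussian field \cite{romero-speckbacher}, but we know of none that says how much of the bias in \eqref{eq:model} is unavoidable.

In this work, we answer that question for two tasks.
The obstruction is that a random coefficient and a non-Gaussian source both create fourth cumulants.
We show that one can be exchanged for the other with an exponentially small change in the entire distribution of the observed signal.
Higher-order statistics are therefore of no help.
For the kernel decay assumed in \cite{anden-singer}, and under the uniform bounds of Definition \ref{def:class}, the consequences are as follows.

The first task is to estimate the covariance at lags up to $N/8$, which is what is needed for spectra smoothed to a fixed resolution.
A median of sample cumulants has error $O(n^{-1/2}+N^{-2d-1})$.
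No estimator does better when $r\ge4$ and $n\le\exp(N^{d+1/2})$.

The second task is to decide whether any factor is present.
For fixed $r\ge3$ and large $N$, the smallest detectable variance has order $N^{-4d-4}$ throughout the range $N^{10d+8}\le n\le\exp(N^{4d+4})$.
The test that attains it uses an eigenvalue from the bulk of the cumulant matrix and discards the leading ones.
We also find how this limit depends on $r$, except when $r$ is within a constant factor of $N^d$.

Several of our ingredients have precedents.
Bickel and B\"uhlmann \cite{bickel-buhlmann} showed that linear processes with unrestricted kernels can approximate processes of a very different nature.
Characteristic functions whose ratio is the exponential of a polynomial were studied by Kagan and Sz\'ekely \cite{kagan-szekely}, and logarithmic rates caused by a hidden Gaussian component occur in deconvolution \cite{matias}.
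Our detection example encodes in a kernel Liouville's representation of $\|t\|_2^4$ by fourth powers.
The matching test is a stable form of the rank bound for such representations \cite{reznick}, applied to the cumulant matrix used in source separation \cite{cardoso}.

Section \ref{sec:prelim} specifies the model and computes its fourth cumulants.
Section \ref{sec:spurious} gives a criterion for two models to be nearly indistinguishable.
The upper and lower bounds for both tasks are proved in Section \ref{sec:rates}.

\section{Fourth-Order Statistics of Factor Models}
\label{sec:prelim}

We observe $n$ independent copies of $\Xf$ on the window $\Omega=\{0,\ldots,N-1\}^d$, where $N\ge8$, and we set $p=N^d$.
Vectors $t\in\Real^\Omega$ are extended by zero to $\Integer^d$.
We write $|j|$ for the maximum norm of $j\in\Integer^d$ and $e_j$ for the unit impulse at $j$.
For a kernel $\psi:\Integer^d\to\Real$, let $\psi^{(j)}=(\psi[i-j])_{i\in\Omega}$ be the part of its $j$th translate that falls in the window.

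\subsection{Problem Setup}
\label{sec:setup}

Fix $\beta>0$ and $L\ge16$.
We measure the decay of a kernel by
\begin{equation}
\|\psi\|_*=\sum_{j\in\Integer^d}(1+|j|)^\beta|\psi[j]|,
\end{equation}
a norm that is submultiplicative under convolution.
The assumption in \cite{anden-singer} is $\|\psi\|_*<\infty$ with $\beta=1/2$.
Minimax statements need uniform bounds, so we work with the following class.

\begin{definition}
\label{def:class}
The class $\Mr$ consists of the models \eqref{eq:model} in which $\Zf_l=\psi_l*W_l$, the variables $a_l$ and $W_l[j]$ are all independent, each field $W_l$ is i.i.d.\ with mean zero and variance one, and
\begin{equation}
\|\psi_l\|_2=1,\qquad \|\psi_l\|_*\le L,\qquad \|W_l[0]\|_{L^8}\le L,\qquad \sum_{l=1}^r\|a_l\|_{L^8}^2\le L.
\end{equation}
\end{definition}

Coefficients may be constant or zero, so the classes increase with $r$.
Throughout, $c$ and $C$ denote positive constants that depend only on $d$, $\beta$ and $L$, and may change from line to line.

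Let $R_l$ and $P_l$ be the autocovariance and power spectrum of $\Zf_l$.
Given $a=(a_1,\ldots,a_r)$, the field $\Xf$ has autocovariance $R_{\Xf|a}=\sum_l a_l^2R_l$ and spectrum $P_{\Xf|a}=\sum_l a_l^2P_l$.
With $\nu_l=\var(a_l^2)$, the Fourier coefficients of $\cov[P_{\Xf|a}]$ are
\begin{equation}
\Gamma[u,v]=\cov\big[R_{\Xf|a}[u],R_{\Xf|a}[v]\big]=\sum_{l=1}^r\nu_lR_l[u]R_l[v].
\end{equation}
We call $V=\Gamma[0,0]=\sum_l\nu_l$ the factor variance.
Since $\int P_l=1$ and $0\le P_l\le L^2$, the largest eigenvalue of $\cov[P_{\Xf|a}]$ on $L^2([-1/2,1/2]^d)$ lies between $V$ and $L^2V$.
In particular, $V=0$ exactly when all signals share one spectrum.

At individual frequencies, an error of order $N^{-\beta}$ is unavoidable for a simple reason.
Let $z=(N,0,\ldots,0)$ and $\epsilon=(N+1)^{-\beta}$.
The two Gaussian sources with kernels proportional to $e_0\pm\epsilon e_z$ are both white on $\Omega$, yet their spectra on the Fourier grid are $1\pm2\epsilon/(1+\epsilon^2)$.
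This difference lives at a lag that the window does not contain.
We therefore ask about $V$ and the other entries of $\Gamma$ at lags well inside the window.

\subsection{The Fourth Cumulant}
\label{sec:cumulant}

Let $K[i_1,i_2,i_3,i_4]$ be the joint cumulant of $\Xf[i_1],\ldots,\Xf[i_4]$, that is, their fourth moment minus the three products of second moments.
For indices in $\Omega$, let $\Khat$ be the same expression with each moment replaced by its average over the $n$ signals.

\begin{lemma}
\label{lemma:cumulant}
For a model in $\Mr$, let $\gamma_l=\expect a_l^4\,(\expect W_l[0]^4-3)$. Then
\begin{equation}
\label{eq:cumulant}
\begin{split}
K[i_1,i_2,i_3,i_4]={}&\Gamma[i_1-i_2,i_3-i_4]+\Gamma[i_1-i_3,i_2-i_4]+\Gamma[i_1-i_4,i_2-i_3]\\
&+\sum_{l=1}^r\gamma_l\sum_{j\in\Integer^d}\prod_{m=1}^4\psi_l[i_m-j].
\end{split}
\end{equation}
Moreover, $\sum_l\nu_l^{1/2}\le L$, $\sum_l|\gamma_l|^{1/2}\le L^3$, and every entry satisfies $\expect|\Khat-K|^2\le C/n$.
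\end{lemma}

\begin{proof}
Given $a$, the field is a linear combination of independent centered variables.
Its fourth moment is therefore the sum of the three products of values of $R_{\Xf|a}$, plus the last term of \eqref{eq:cumulant} with $a_l^4$ in place of $\expect a_l^4$.
Averaging over $a$ and subtracting the products of second moments gives \eqref{eq:cumulant}.
The two sums are bounded using $\nu_l\le\expect a_l^4\le\|a_l\|_{L^8}^4$ and $|\expect W_l[0]^4-3|\le L^4$.

For independent centered $Y_m$ and $q\in\{2,4,8\}$, the Marcinkiewicz--Zygmund and Minkowski inequalities give $\|\sum_mY_m\|_{L^q}^2\le C\sum_m\|Y_m\|_{L^q}^2$.
Applying this to each source and then to \eqref{eq:model} yields $\|\Xf[i]\|_{L^8}\le C$.
By the same inequality, sample fourth moments have error at most $Cn^{-1/2}$ in $L^2$, and sample second moments have error at most $Cn^{-1/2}$ in $L^4$.
H\"older's inequality then handles the products in $\Khat$.
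\end{proof}

If the sources are known to be Gaussian, then $V=K[0,0,0,0]/3$, and one sample per signal estimates $V$ at rate $n^{-1/2}$.
The limits found below are thus caused by the last term of \eqref{eq:cumulant}.

\section{Spurious Factors}
\label{sec:spurious}

Two models with equal fourth cumulants can usually be told apart by other statistics.
In this section, we build a family of models for which agreement up to fourth order makes the distributions themselves almost equal.

\subsection{Motivation: White Noise}
\label{sec:white}

Let $\Xf$ be i.i.d.\ noise with unit variance and fourth cumulant $\kappa>0$, so that $V=0$.
At two Fourier frequencies that are neither equal nor opposite, its periodogram values have covariance $\kappa/p$.
These entries of the estimate in \cite{anden-singer} therefore converge to $\kappa N^{-d}$, just as they would for white Gaussian noise whose power varies with $V=\kappa N^{-d}$.

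This imitation is easy to expose.
The fourth cumulant of $\langle t,\Xf\rangle$ is $\kappa\|t\|_4^4$ for the first model and $3V\|t\|_2^4$ for the second.
A convincing imitation must reproduce the whole quartic form, and it must do so without disturbing the higher cumulants.
We begin with the second requirement.

\subsection{Innovations with an Adjustable Fourth Cumulant}
\label{sec:innovations}

The following distributions differ only in their fourth cumulant.
They are an instance of the phenomenon studied in \cite{kagan-szekely}.

\begin{lemma}
\label{lemma:innovations}
There is an absolute constant $\eta_*>0$ such that, for $0\le\eta\le\eta_*$, the function $s\mapsto e^{-\eta s^4}/(1+s^2)$ is the characteristic function of a symmetric probability density bounded by $e^{-|x|}$.
\end{lemma}

\begin{proof}
Let $\omega$ be the inverse Fourier transform of $e^{-s^4}$.
It is real and even with integral one, and shifting the contour of integration by $2$ in the imaginary direction shows that $|\omega(y)|\le Ce^{-2|y|}$.
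Let $f(x)=e^{-|x|}/2$ and $f_\eta(x)=\int f(x-\eta^{1/4}y)\,\omega(y)\,dy$.
Then $f_\eta$ is even and has the required Fourier transform, and
\[
\left|\frac{f_\eta(x)}{f(x)}-1\right|\le\int\big(e^{\eta^{1/4}|y|}-1\big)|\omega(y)|\,dy.
\]
The right-hand side tends to zero with $\eta$.
Once it is at most one, we have $0\le f_\eta\le2f$.
\end{proof}

\subsection{Indistinguishable Models}
\label{sec:matching}

For a finitely supported kernel $\phi$ and $t\in\Real^\Omega$, define the forms
\begin{equation}
Q_\phi(t)=\sum_{j\in\Integer^d}\langle t,\phi^{(j)}\rangle^2,\qquad F_\phi(t)=\sum_{j\in\Integer^d}\langle t,\phi^{(j)}\rangle^4.
\end{equation}
We combine one Gaussian source of random power with non-Gaussian sources of constant power.

\begin{definition}
\label{def:quartic}
A quartic model is a field $\Xf=\sqrt b\,\Gf+\sum_{l=1}^{r-1}\phi_l*U_l$ whose ingredients are independent and satisfy the following.
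\begin{enumerate}
\item $\Gf$ is standard Gaussian white noise convolved with a kernel $g\ne0$, where $\|g\|_*\le4\|g\|_2$ and $Q(t)\coloneqq\expect\langle t,\Gf\rangle^2\le2\|t\|_2^2$ for $t\in\Real^\Omega$.
\item $b=1+\sigma\zeta\one\{\sigma|\zeta|\le1\}$, where $\zeta$ is standard normal and $0\le\sigma\le1/2$.
\item The kernels $\phi_l\ne0$ are finitely supported, with $\|\phi_l\|_*\le4\|\phi_l\|_2$, $\sum_l\|\phi_l\|_2^2\le4$ and $F_{\phi_1}(t)\ge\|t\|_4^4$.
\item $U_l$ is i.i.d.\ with characteristic function $\exp(-\tau_ls^2/2-\eta_ls^4)/(1+s^2)$, where $\tau_l\in\{0,1\}$ and $\eta_*/4\le\eta_l\le\eta_*$.
\end{enumerate}
Its signature is the polynomial
\begin{equation}
\label{eq:signature}
\Pi=-\frac12Q+\frac{\sigma^2}{8}Q^2-\sum_{l=1}^{r-1}\Big(\frac{\tau_l}{2}Q_{\phi_l}+\eta_lF_{\phi_l}\Big).
\end{equation}
\end{definition}

Every quartic model belongs to $\Mr$.
Indeed, $U_l[0]$ has variance $2+\tau_l$ and $L^8$ norm at most $(2\cdot8!)^{1/8}+105^{1/8}<6$.
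After the kernels and innovations are normalized, the squared coefficients are $b\|g\|_2^2\le4$ and the constants $(2+\tau_l)\|\phi_l\|_2^2$, which sum to at most $12$.
Since $\expect[\zeta^2;|\zeta|\le2]>1/2$, we also have
\begin{equation}
\label{eq:V-quartic}
V=\var(b)\,\|g\|_2^4,\qquad \var(b)\ge\sigma^2/2.
\end{equation}

\begin{lemma}
\label{lemma:matching}
There is an absolute constant $C_1$ with the following property.
Let $x\ge C_1p\log(2p)$.
Suppose two quartic models have the same kernels $\phi_1,\ldots,\phi_{r-1}$ and the same signature, and both satisfy $\sigma^2\le1/x$.
Then their distributions on $\Omega$ are within $e^{-x/8}$ in total variation.
\end{lemma}

\begin{proof}
The characteristic function of a quartic model on $\Omega$ is
\begin{equation}
\label{eq:chi}
\chi(t)=A(t)\exp\Big(-\sum_l\Big(\frac{\tau_l}{2}Q_{\phi_l}(t)+\eta_lF_{\phi_l}(t)\Big)\Big)\,\expect e^{-bQ(t)/2},
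\end{equation}
where $A(t)=\prod_{l,j}(1+\langle t,\phi_l^{(j)}\rangle^2)^{-1}\le1$ is common to the two models.
If $b$ were replaced by $1+\sigma\zeta$, the last factor would become $\exp(-Q/2+\sigma^2Q^2/8)$, and $\chi$ would become $Ae^{\Pi}$.

The two variables differ only on the event $E=\{\sigma|\zeta|>1\}$, which has probability at most $e^{-x/2}$.
By the Cauchy--Schwarz inequality,
\[
\big|\expect e^{-bQ/2}-e^{-Q/2+\sigma^2Q^2/8}\big|
\le\expect\big[(1+e^{-\sigma\zeta Q/2})\one_E\big]
\le2e^{-x/4}e^{\sigma^2Q^2/4}.
\]
For large $C_1$, we have $\sigma^2Q^2/4\le\sigma^2p\|t\|_4^4\le\eta_*\|t\|_4^4/8$.
The middle factor of \eqref{eq:chi} is at most $\exp(-\eta_*\|t\|_4^4/4)$.
Hence $\chi$ is integrable and
\[
|\chi(t)-A(t)e^{\Pi(t)}|\le2e^{-x/4}\exp(-\eta_*\|t\|_4^4/8).
\]
The function $Ae^\Pi$ is the same for both models.
By Fourier inversion, their densities differ by at most $C^pe^{-x/4}$ everywhere, with $C$ absolute.

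It remains to control the tails.
By Lemma \ref{lemma:innovations} and analytic continuation, for $|s|\le1/2$,
\[
\expect e^{sU_l[0]}=\frac{e^{\tau_ls^2/2-\eta_ls^4}}{1-s^2}\le e^{2s^2}.
\]
The kernel entries have modulus at most $2$, so $\expect e^{\pm\Xf[i]/4}\le\exp(1/8+\sum_l\|\phi_l\|_2^2/8)\le2$.
Each model therefore gives mass at most $4pe^{-x/4}$ to the complement of $[-x,x]^\Omega$.
The total variation distance is at most $\big((2Cx)^p+4p\big)e^{-x/4}$, which is below $e^{-x/8}$ when $C_1$ is large.
\end{proof}

If in addition $x\ge8\log(4n)$, the distributions of $n$ independent signals are within $1/4$ in total variation.
We then call the two models indistinguishable.
By the two-point method \cite{tsybakov}, every test between them has error probabilities that sum to at least $3/4$.
Likewise, if a parameter differs by $\Delta$ between them, every estimator of it has mean absolute error at least $3\Delta/8$ under one of the two.
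Lower bounds are thus reduced to identities between polynomials of degree four.

\section{Optimal Rates}
\label{sec:rates}

\subsection{Covariance Estimation}
\label{sec:estimation}

Consider the minimax error
\begin{equation}
\mathcal E(n,N,r)=\inf_{\Ghat}\,\sup_{\Mr}\,\max_{|u|,|v|\le N/8}\expect\big|\Ghat[u,v]-\Gamma[u,v]\big|,
\end{equation}
where the infimum is over all functions of the $n$ observed signals.

By \eqref{eq:cumulant}, the cumulant of two distant pairs of samples is close to an entry of $\Gamma$.
The discrepancy can be large for a few offsets between the pairs, so we take a median over offsets.
Let $m=\lfloor N/8\rfloor$, $o=(m,\ldots,m)$ and $\mathcal W=\{4m,\ldots,6m-1\}^d$, and set
\begin{equation}
\label{eq:median}
\Ghat[u,v]=\operatorname*{median}_{w\in\mathcal W}\ \Khat[o,\,o+u,\,o+w,\,o+w+v] \quad |u|,|v|\le m.
\end{equation}
All four indices lie in $\Omega$, and the estimator requires no knowledge of $r$, $\beta$ or $L$.

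\begin{theorem}
\label{thm:estimation}
For all $r\ge1$ and $n\ge1$, the estimator \eqref{eq:median} achieves
\begin{equation}
\label{eq:est-upper}
\mathcal E(n,N,r)\le C\big(n^{-1/2}+N^{-2d-2\beta}\big).
\end{equation}
For $r\ge4$ and all $n\ge1$,
\begin{equation}
\label{eq:est-lower}
\mathcal E(n,N,r)\ge c\Big(n^{-1/2}+N^{-d-\beta}\min\Big\{N^{-d-\beta},\frac1{\log(4n)}\Big\}\Big),
\end{equation}
even for the single entry $V=\Gamma[0,0]$.
The two bounds have the same order when $n\le\exp(N^{d+\beta})$.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Write $\Khat_w$ for the entry in \eqref{eq:median} and $K_w$ for its population value.
Lemma \ref{lemma:cumulant} gives
\begin{equation}
\label{eq:bias}
\begin{split}
K_w-\Gamma[u,v]={}&\Gamma[w,w+v-u]+\Gamma[w+v,w-u]\\
&+\sum_l\gamma_l\sum_j\psi_l[j]\psi_l[j+u]\psi_l[j+w]\psi_l[j+w+v].
\end{split}
\end{equation}
We sum the square roots of the moduli of these terms over $w\in\mathcal W$, using the subadditivity of the square root and the tail bounds
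\[
\sum_{|j|\ge m}|\psi_l[j]|\le Lm^{-\beta},\qquad \sum_{|j|\ge m}|R_l[j]|\le L^2m^{-\beta}.
\]
Every lag in the first two terms on the right of \eqref{eq:bias} has norm at least $2m$. Thus
\[
\sum_w|\Gamma[w,w+v-u]|^{1/2}\le\sum_l\nu_l^{1/2}\sum_w\frac{|R_l[w]|+|R_l[w+v-u]|}{2}\le L^3m^{-\beta},
\]
and the second term obeys the same bound.

For the third term, let $f_{l,u}[j]=|\psi_l[j]\psi_l[j+u]|^{1/2}$.
This sequence has sum at most $L$, and its sum over $|j|\ge2m$ is at most $Lm^{-\beta}$.
Since $|w|\ge4m$, one of $j$ and $j+w$ has norm at least $2m$.
Consequently,
\[
\sum_l|\gamma_l|^{1/2}\sum_w\sum_jf_{l,u}[j]f_{l,v}[j+w]\le2L^5m^{-\beta}.
\]
As $|\mathcal W|=(2m)^d$, the average of $|K_w-\Gamma[u,v]|^{1/2}$ over $\mathcal W$ is at most $CN^{-d-\beta}$.

At least half of the $\Khat_w$ are at least as far from $\Gamma[u,v]$ as their median is. Therefore
\[
\big|\Ghat[u,v]-\Gamma[u,v]\big|^{1/2}
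\le\frac2{|\mathcal W|}\sum_w\big|\Khat_w-\Gamma[u,v]\big|^{1/2}
\le2\Big(\frac1{|\mathcal W|}\sum_w|\Khat_w-K_w|\Big)^{1/2}+CN^{-d-\beta}.
\]
Squaring, taking expectations and applying Lemma \ref{lemma:cumulant} proves \eqref{eq:est-upper}.

\emph{Lower bound.}
For the term $n^{-1/2}$, take one white Gaussian source whose coefficient is Bernoulli with mean $1/4$ or $1/4+n^{-1/2}/8$.
The two values of $V$ differ by at least $cn^{-1/2}$.
Even if the $n$ coefficients are observed, the Kullback--Leibler divergence is at most $1/12$, so the models are indistinguishable by Pinsker's inequality.

For the other term, let $B=\{j:|j|<N\}$, $z=(4N,0,\ldots,0)$ and $\epsilon=\frac14(2N)^{-d}(5N)^{-\beta}$.
Both $\epsilon\one_B$ and $\epsilon\one_{B+z}$ have $\|\cdot\|_*$ norm at most $1/4$.
We use three kernels, each an impulse together with a low plateau:
\begin{equation}
\phi_1=e_0+\epsilon\one_{B+z},\qquad \phi_2=e_0+\epsilon\one_B,\qquad \phi_3=e_0-\epsilon\one_B.
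\end{equation}
They satisfy $\|\phi_l\|_*\le5/4$ and $1/2\le\|\phi_l\|_2^2\le4/3$.

Let $S=\sum_it[i]$ and $y_j=\langle t,\one_B^{(j)}\rangle$.
No translate of $\Omega$ meets both parts of $\phi_1$, so $F_{\phi_1}=\|t\|_4^4+\epsilon^4\sum_jy_j^4$.
The inner products of $t$ with $\phi_2^{(j)}$ and $\phi_3^{(j)}$ are $t[j]\pm\epsilon y_j$.
Since $y_j=S$ for $j\in\Omega$ and $t[j]=0$ otherwise, expanding the powers gives
\begin{equation}
\label{eq:plateau}
Q_{\phi_2}-Q_{\phi_3}=4\epsilon S^2,\qquad F_{\phi_2}+F_{\phi_3}-2F_{\phi_1}=12\epsilon^2\|t\|_2^2S^2.
\end{equation}

Next, let $g_\pm=\sum_{k\ge0}\binom{1/2}{k}(\pm2\epsilon\one_B)^{*k}$, where the powers are convolution powers.
These kernels are even, and they satisfy $\|g_\pm\|_*\le2$ and $g_\pm*g_\pm=e_0\pm2\epsilon\one_B$.
Hence $\|g_\pm\|_2^2=1\pm2\epsilon$, and the corresponding Gaussian fields have
\[
Q_\pm(t)=\|t\|_2^2\pm2\epsilon S^2\le2\|t\|_2^2.
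\]

Set $\sigma^2=c_1\min\{\epsilon,1/\log(4n)\}$ and $h=\sigma^2/(12\epsilon)$, with $c_1$ a small constant.
Define two models with this common $\sigma$ by
\[
\begin{array}{c|ccc}
 & g & (\tau_1,\tau_2,\tau_3) & (\eta_1,\eta_2,\eta_3)\\ \hline
+ & g_+ & (0,0,1) & (\eta_*/2-2h,\ \eta_*/2+h,\ \eta_*/2+h)\\
- & g_- & (0,1,0) & (\eta_*/2,\ \eta_*/2,\ \eta_*/2)
\end{array}
\]
Since $h\le c_1/12$, both are quartic models with four sources when $c_1$ is small.
By \eqref{eq:signature} and \eqref{eq:plateau},
\[
\Pi_+-\Pi_-=-2\epsilon S^2+\sigma^2\epsilon\|t\|_2^2S^2+2\epsilon S^2-12h\epsilon^2\|t\|_2^2S^2=0.
\]
We have $1/\epsilon\ge pN^\beta\ge cp\log(2p)$.
For small $c_1$, Lemma \ref{lemma:matching} with $x=\sigma^{-2}$ therefore shows that the models are indistinguishable.
By \eqref{eq:V-quartic}, their factor variances differ by $8\epsilon\var(b)\ge4\epsilon\sigma^2$.
This proves \eqref{eq:est-lower}.
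\end{proof}

For $\beta=1/2$, the optimal bias is $N^{-3}$ for time series and $N^{-5}$ for images.
At these lags, the rate $n^{-1/2}$ persists up to $n$ of order $N^{4d+2}$ and, with four or more sources, no further.
The guarantee in \cite{anden-singer} gives this rate up to $n$ of order $N$.

\subsection{Factor Detection}
\label{sec:detection}

Both models in the last construction contain a factor, and only its strength is in doubt.
Creating the appearance of a factor where there is none turns out to be much harder.

Define the detection threshold $\Delta(n,N,r)$ as the infimum of those $\delta>0$ for which some test of $V=0$ against $V\ge\delta$ errs with probability at most $1/4$ under every model of $\Mr$ in either hypothesis.
Let $c_0=(80\cdot6^dL^4)^{-1}$.

\begin{theorem}
\label{thm:detection}
Suppose that $r$ lies in one of the two ranges below, and let
\begin{equation}
\rho=
\begin{cases}
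r^{2+4\beta/d}\,N^{-4d-8\beta} & 3\le r\le c_0N^d,\\
N^{-2d-2\beta} & r\ge2^{d+1}N^d.
\end{cases}
\end{equation}
Then, for all $n\ge1$,
\begin{equation}
\label{eq:detection}
c\min\Big\{\rho,\frac1{\log(4n)}\Big\}\le\Delta(n,N,r)\le C\big(\rho+N^dn^{-1/2}\big).
\end{equation}
In particular, the threshold has order $\rho$ whenever $N^{2d}\rho^{-2}\le n\le\exp(1/\rho)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
We take $\phi_1=e_0$ and construct $q\le r-2$ further kernels, admissible in Definition \ref{def:quartic}, such that
\begin{equation}
\label{eq:design}
\sum_{l=2}^{q+1}F_{\phi_l}(t)=\alpha\|t\|_4^4+\theta\|t\|_2^4,\qquad |\alpha|\le C,\qquad c\rho\le\theta\le12p^{-2}.
\end{equation}
Let $\mathcal D=\{v\in\Integer^d:0<|v|<N\}$.
Expanding the fourth powers gives the Liouville-type identity
\begin{equation}
\label{eq:liouville}
\sum_{v\in\mathcal D}\sum_\pm\sum_j\big(t[j]\pm y\,t[j+v]\big)^4
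=2|\mathcal D|(1+y^4)\|t\|_4^4+12y^2\big(\|t\|_2^4-\|t\|_4^4\big)\quad y\in\Real.
\end{equation}

If $r\ge2^{d+1}p$, each pair $(v,\pm)$ can have its own source.
Let $q=2|\mathcal D|$, so that $p\le q\le 2^{d+1}p-2$, and take the kernels $q^{-1/2}(e_0\pm N^{-\beta}e_v)$.
By \eqref{eq:liouville} with $y=N^{-\beta}$, we obtain \eqref{eq:design} with $\theta=12N^{-2\beta}q^{-2}$ and $\alpha=(1+N^{-4\beta})/q-\theta$.

If $3\le r\le c_0p$, the pairs must share sources.
Let $q=r-2$ and $m=\lceil2^{d+1}p/q\rceil$, so that $p\le qm\le2^{d+2}p$.
Divide the pairs $(v,\pm)$ into $q$ groups of size at most $m$.
Within each group, assign to the pairs distinct centers $z=z(v,\pm)$ in $\{4N,8N,\ldots,4N\lceil m^{1/d}\rceil\}^d$.
The kernel of a group is
\begin{equation}
\label{eq:echoes}
q^{-1/2}\Big(e_0+\epsilon\sum_{(v,\pm)\text{ in the group}}(e_z\pm e_{z+v})\Big),\qquad \epsilon=\frac1{2m\,(9Nm^{1/d})^\beta}.
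\end{equation}
All points $j$ of its support satisfy $1+|j|\le9Nm^{1/d}$.
A translate of $\Omega$ meets at most one of the clusters $\{0\}$ and $\{z,z+v\}$, so the clusters contribute additively to $F_\phi$.
By \eqref{eq:liouville} with $y=1$, the identity in \eqref{eq:design} holds with $\theta=12\epsilon^4q^{-2}$ and $\alpha=1/q+\theta(|\mathcal D|/3-1)$.
We have $\theta\le12(qm)^{-2}\le12p^{-2}$, and hence $|\alpha|\le C$.
Since $q\ge r/3$, we also have
\[
\theta\ge c\,q^{-2}(q/p)^{4+4\beta/d}N^{-4\beta}\ge c\rho.
\]
In both constructions, each new kernel satisfies $\|\phi\|_*\le2q^{-1/2}\le2\|\phi\|_2$ and $\|\phi\|_2^2\le2/q$.
The kernels are therefore admissible.

Now take $g=e_0$ and all $\tau_l=0$.
The null model has $\sigma=0$ and all $\eta_l=\eta_*/2$, so $V=0$.
The alternative has
\[
\sigma^2=c_1\min\{\theta,1/\log(4n)\},\qquad \eta_1=\eta_*/2-\alpha h,\qquad \eta_l=\eta_*/2+h\quad(l\ge2),
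\]
where $h=\sigma^2/(8\theta)\le c_1/8$.
For a small constant $c_1$, this is a quartic model.
By \eqref{eq:design}, the signatures differ by
\[
\frac{\sigma^2}8\|t\|_2^4+\alpha h\|t\|_4^4-h\big(\alpha\|t\|_4^4+\theta\|t\|_2^4\big)=0.
\]
Since $1/\theta\ge p^2/12$, Lemma \ref{lemma:matching} with $x=\sigma^{-2}$ makes the two models indistinguishable when $c_1$ is small.
The alternative has $V\ge\sigma^2/2$, which proves the lower bound.

\emph{Upper bound.}
For $r\ge2^{d+1}p$, we threshold $\Ghat[0,0]$ and apply \eqref{eq:est-upper} with Markov's inequality.
Suppose then that $3\le r\le c_0p$.

On the space of symmetric $p\times p$ matrices with the trace inner product, define the self-adjoint operator $H$ by
\[
\langle M,HM\rangle=\sum_{i_1,\ldots,i_4\in\Omega}K[i_1,i_2,i_3,i_4]\,M[i_1,i_2]\,M[i_3,i_4],
\]
and define $\Hhat$ in the same way from $\Khat$.
Let $T_l=(R_l[i-i'])_{i,i'\in\Omega}$.
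By \eqref{eq:cumulant}, we have $H=H_1+H_2$ with
\begin{equation}
\langle M,H_1M\rangle=\sum_l\nu_l\big(\langle M,T_l\rangle^2+2\,\tr(MT_lMT_l)\big),\qquad
\langle M,H_2M\rangle=\sum_{l,j}\gamma_l\big\langle\psi_l^{(j)},M\psi_l^{(j)}\big\rangle^2.
\end{equation}
We list eigenvalues in decreasing order and set $k=\lfloor p^2/(20L^4)\rfloor$.
Since $p\ge3/c_0$, we have $k\ge p^2/(40L^4)$.
We show that a true factor raises at least $5k$ eigenvalues, whereas $H_2$ and the sampling error are small apart from a term of rank $2k$.

First, $H_1$ dominates the positive semidefinite operator $H_0:M\mapsto2\sum_l\nu_lT_lMT_l$.
Each $T_l$ has trace $p$ and norm at most $L^2$.
Thus $H_0$ has norm at most $2L^4V$ and trace $\sum_l\nu_l\big((\tr\,T_l)^2+\tr\,T_l^2\big)\ge Vp^2$.
The space has dimension at most $p^2$, so the eigenvalues below $V/2$ contribute at most $Vp^2/2$ to this trace.
At least $p^2/(4L^4)\ge5k$ eigenvalues are therefore $V/2$ or more, and
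\begin{equation}
\label{eq:bulk}
\lambda_{5k}(H_1)\ge V/2.
\end{equation}

Second, $H_2$ is a sum of operators of rank at most one, with norms $s_{l,j}=|\gamma_l|\,\|\psi_l^{(j)}\|_2^4$.
Let $D=\frac13\big(k/(2r)\big)^{1/d}$, which is at least $2N$ by the choice of $c_0$.
There are at most $r(3D)^d=k/2$ terms with $|j|\le D$, and we set them aside.
For $|j|>D$ and $i\in\Omega$, we have $|i-j|\ge D/2$. Hence
\[
\Lambda\coloneqq\sum_l\sum_{|j|>D}s_{l,j}^{1/4}
\le\sum_l|\gamma_l|^{1/4}\sum_{i\in\Omega}\sum_{|j|>D}|\psi_l[i-j]|
\le C\sqrt r\,pD^{-\beta},
\]
where we used $\sum_l|\gamma_l|^{1/4}\le(rL^3)^{1/2}$.
At most $k/2$ of these terms have $s_{l,j}^{1/4}>2\Lambda/k$, and we set those aside too.
The sum of the remaining terms has trace norm at most $(2\Lambda/k)^3\Lambda$.
It therefore has at most $k/2$ eigenvalues of modulus greater than $(2\Lambda/k)^4$.
In all, $H_2$ is an operator of rank at most $3k/2$ plus an operator of norm at most
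\[
(2\Lambda/k)^4\le Cr^2p^{-4}D^{-4\beta}\le Cr^2p^{-4}(r/p^2)^{4\beta/d}=C\rho.
\]

Third, Lemma \ref{lemma:cumulant} and Markov's inequality show that, with probability at least $3/4$, the squared Hilbert--Schmidt norm of $\Hhat-H$ is at most $Cp^4/n$.
On that event, all but $k/2$ of its eigenvalues have modulus at most $Cpn^{-1/2}$.
Thus $\Hhat-H_1$ is an operator of rank at most $2k$ plus an operator of norm at most $\mu\coloneqq C(\rho+pn^{-1/2})$.

The test rejects $V=0$ when $\lambda_{3k}(\Hhat)>\mu$.
We analyze it on the event above using Weyl's inequalities.
If $V=0$, then $H_1=0$ and $\lambda_{3k}(\Hhat)\le\mu$.
If $V\ge5\mu$, then \eqref{eq:bulk} gives $\lambda_{3k}(\Hhat)\ge\lambda_{5k}(H_1)-\mu>\mu$.
Hence $\Delta(n,N,r)\le5\mu$.
\end{proof}

The example is easiest to picture for $d=1$, $\beta=1/2$ and $r=3$.
Two of the sources are white.
The third has the kernel \eqref{eq:echoes}, a unit impulse followed by $4(N-1)$ pairs of echoes with amplitude of order $N^{-2}$, spread over a length of order $N^2$.
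With constant coefficients, all signals have the same spectrum.
Yet $\exp(N^8)$ of them cannot be reliably distinguished from signals with a true factor of variance $cN^{-8}$.

The theorem has two further consequences.
For a fixed window with $c_0N^d\ge3$ and any $r\ge3$, the threshold decreases no faster than $1/\log n$, in contrast with the rate $n^{-1/2}$ available for Gaussian sources.
Also, the limit $\rho$ changes sharply when the number of sources passes the number of samples in a signal.
It has order $N^{-2d-4\beta}$ at the top of the first range and $N^{-2d-2\beta}$ at the bottom of the second, although $r$ changes only by a constant factor.

\section{Conclusion}
\label{sec:conclusion}

We have shown that non-Gaussian sources can pass for a random factor on a finite window, and we have found the order of the largest effect they can have.
This gives the optimal bias for the covariance at lags up to $N/8$ and the optimal threshold for detecting a factor, over ranges of $n$ that extend to an exponential in a power of $N$.
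Both are far below the spurious variance of order $N^{-d}$ produced by the periodogram covariance, and both are attained using fourth cumulants alone.
These are worst-case orders with unoptimized constants, and they concern the covariance rather than the individual spectra.
We have not determined the estimation rate for $r\le3$, the detection threshold for $r\le2$ or for $r$ between the two ranges of Theorem \ref{thm:detection}, or either quantity outside the stated ranges of $n$.

\end{document}
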